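# Sparse Geodesic Paths for Arbitrary Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the length of the shortest $K$-sparse path between any two $K$-sparse signals. Davenport and Baraniuk found this distance for disjoint supports and gave an upper bound otherwise. We show that it is always given by an explicit assignment problem, and that for integer signals the distance and a shortest path can be found in almost-linear time. The result follows from a formula that holds for every matroid sparsity model. We also answer their question about structured sparsity for the wavelet tree model. There the distance is strongly NP-hard to compute, but dynamic programming approximates it to any fixed accuracy in polynomial time.

## 1. Introduction

The way we compare two signals should reflect what we know about them. If both belong to a model set, we can measure the shortest route from one to the other inside that set. When the set is an unknown manifold, this *geodesic distance* has to be estimated from samples (Tenenbaum, de Silva, and Langford 2000). The set of $K$-sparse signals is known exactly, so for it we can ask for an exact answer.

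This question was raised by Davenport and Baraniuk (2009). Their main result (Theorem 3) treats signals with *disjoint* supports. One pairs the coefficients of the first signal, in increasing order of magnitude, with those of the second, in decreasing order, and each coefficient shrinks to zero before its partner appears. Similar signals, however, usually share much of their support. For that case they give an upper bound (Corollary 2), which pairs each shared index with itself. They also ask about *structured* models such as wavelet trees (Baraniuk et al. 2010), where they doubt that a formula exists and suggest dynamic programming.

The closest related theory concerns spaces glued from orthants, beginning with the space of phylogenetic trees (Billera, Holmes, and Vogtmann 2001). Geodesics there have an explicit description (Owen 2011) and can be computed in polynomial time (Owen and Provan 2011). These results have been extended to other spaces of nonpositive curvature (Miller, Owen, and Provan 2015; Hayashi 2021; Hirai 2021). For an orthant space, nonpositive curvature means that a set of coordinates is allowed whenever each of its pairs is allowed. Sparsity in $\mathbb R^N$ violates this condition for all $2\le K<N$. A new phenomenon then appears: a shortest path may have to erase a coefficient on which the two signals agree, and later rebuild it.

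In this paper we remove the disjointness assumption. Our main result, Theorem 2, gives the distance and a geodesic path for every pair of $K$-sparse signals, and Theorem 3 computes them in almost-linear time. We obtain the main result from a formula for all matroid models (Theorem 1). We then give an approximation scheme and a hardness result for tree models (Theorems 4 and 5), and show that for some matroids overlapping supports rule out even an approximation scheme unless P = NP (Theorem 6).

## 2. Sparse Geodesic Paths

### 2.1 Sparsity models

We work in an orthonormal basis and identify a signal with its coefficient vector in $\mathbb R^N$. A *model* is a nonempty family $\Delta$ of subsets of $\{1,\dots,N\}$ that is closed under taking subsets. Its signals form the union of subspaces
$$\Sigma_\Delta=\{z:\operatorname{supp}(z)\in\Delta\}.$$
When $\Delta$ consists of all sets of size at most $K$, where $1\le K\le N$, we write $\Sigma_K$.

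A model is a *matroid* if, for every set $T$, all maximal members of $\Delta$ contained in $T$ have the same size $\operatorname{rk}(T)$ (Oxley 2011). The *nullity* $\nu(T)=|T|-\operatorname{rk}(T)$ counts the indices that must be removed from $T$ to make it an allowed support. For $\Sigma_K$ we have $\nu(T)=(|T|-K)_+$, where $z_+=\max(z,0)$. Other examples are nested sparsity budgets on groups of coefficients, and signals on the edges of a graph whose support contains no cycle.

Throughout, $x,y\in\Sigma_\Delta$ have supports $S_x,S_y$, and
$$a_i=|x_i|,\qquad b_i=|y_i|,\qquad P=\{i:x_iy_i>0\}.$$

### 2.2 Geodesic distance

Let $L(\phi)$ denote the Euclidean length of a continuous path $\phi:[0,1]\to\Sigma_\Delta$. The distance $d_{\Sigma_\Delta}(x,y)$ is the infimum of $L(\phi)$ over paths from $x$ to $y$, and a path attaining it is a *geodesic path*. The following elementary estimate shows the range of possible values.

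**Proposition 1.** *For every model, $\|x-y\|_2\le d_{\Sigma_\Delta}(x,y)\le\sqrt2\,\|x-y\|_2$.*

*Proof.* The lower bound is immediate. Let $z$ equal $(x+y)/2$ on $S_x\cap S_y$ and zero elsewhere. The segments from $x$ to $z$ and from $z$ to $y$ lie in $\Sigma_\Delta$, and $\|x-z\|_2^2+\|z-y\|_2^2\le\|x-y\|_2^2$. The Cauchy–Schwarz inequality gives the upper bound. □

Following Davenport and Baraniuk, we summarize a path by the first and last times at which each coordinate vanishes.

**Definition 1.** A *schedule* consists of a *kept set* $C\subseteq P$, times $t_i\in(0,1]$ for $i\in S_x\setminus C$, and times $r_j\in[0,1)$ for $j\in S_y\setminus C$. Put
$$A_\tau=\{i\in S_x\setminus C:\tau<t_i\},\qquad B_\tau=\{j\in S_y\setminus C:\tau>r_j\}.$$
The indices in $C\cup A_\tau\cup B_\tau$ are *active* at time $\tau$. The schedule is *feasible* if $A_\tau\cap B_\tau=\emptyset$ and $C\cup A_\tau\cup B_\tau\in\Delta$ for all $\tau\in(0,1)$. Its *energy* is
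$$\mathcal E=\sum_{i\in C}(a_i-b_i)^2+\sum_{i\in S_x\setminus C}\frac{a_i^2}{t_i}+\sum_{j\in S_y\setminus C}\frac{b_j^2}{1-r_j}.\tag{1}$$

A schedule generates the path
$$\phi_i(\tau)=\begin{cases}(1-\tau)x_i+\tau y_i,&i\in C,\\[3pt] x_i\left(1-\dfrac{\tau}{t_i}\right)_++y_i\left(\dfrac{\tau-r_i}{1-r_i}\right)_+,&i\notin C,\end{cases}\tag{2}$$
where a term with $x_i=0$ or $y_i=0$ is omitted.

**Lemma 1.** *For every model, $d^2_{\Sigma_\Delta}(x,y)$ is the infimum of $\mathcal E$ over feasible schedules. For a feasible schedule, (2) is a path in $\Sigma_\Delta$ of length at most $\sqrt{\mathcal E}$.*

*Proof.* Feasibility implies $t_i\le r_i$ whenever both times are defined. The path (2) therefore joins $x$ to $y$, is supported on the active set for $0<\tau<1$, and satisfies $L^2(\phi)\le\int_0^1\|\phi'\|_2^2=\mathcal E$.

Conversely, parametrize a path $\phi$ of finite length at constant speed. It is then Lipschitz, with $\int_0^1\|\phi'\|_2^2=L^2(\phi)$. Let $C$ be the set of coordinates that never vanish, so that $C\subseteq P$ by continuity. Let $t_i$ be the first zero of $\phi_i$ and $r_j$ the last zero of $\phi_j$. The sets $A_\tau$ and $B_\tau$ are disjoint and every active index lies in $\operatorname{supp}\phi(\tau)$, so the schedule is feasible. By Cauchy–Schwarz, the three types of terms in (1) are at most $\int_0^1(\phi_i')^2$, $\int_0^{t_i}(\phi_i')^2$, and $\int_{r_j}^1(\phi_j')^2$, respectively. Summing gives $\mathcal E\le L^2(\phi)$. □

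We will use a second expression for the energy. Since $1/t=1+\int_t^1\tau^{-2}d\tau$ and $1/(1-r)=1+\int_0^r(1-\tau)^{-2}d\tau$,
$$\mathcal E=\|x\|_2^2+\|y\|_2^2-2\sum_{i\in C}a_ib_i+\int_0^1w(\tau)\,d\tau,\tag{3}$$
where
$$w(\tau)=\sum_{i\in S_x\setminus(C\cup A_\tau)}\frac{a_i^2}{\tau^2}+\sum_{j\in S_y\setminus(C\cup B_\tau)}\frac{b_j^2}{(1-\tau)^2}.\tag{4}$$

### 2.3 The geodesic distance for matroids

For a fixed kept set, (3) suggests minimizing $w(\tau)$ separately at each time. A parametric problem of this kind also underlies the algorithm of Owen and Provan (2011), as explained by Hirai (2021). For a matroid we can solve it with the greedy algorithm (Edmonds 1971), and the solutions fit together into a schedule. The answer is an integral over level sets, in the manner of Hoeffding's covariance identity.

For $u,v>0$ let $X_u=\{i:a_i>u\}$ and $Y_v=\{j:b_j>v\}$. For $C\subseteq P$ define
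$$G(C)=2\sum_{i\in P\setminus C}a_ib_i+\int_0^\infty\!\!\int_0^\infty\nu(X_u\cup Y_v\cup C)\,du\,dv.\tag{5}$$
The integrand vanishes when $X_u$ or $Y_v$ is empty, so $G(C)$ is finite. Expanding $\|x-y\|_2^2$ gives
$$\|x-y\|_2^2+2G(C)=\|x\|_2^2+\|y\|_2^2-2\sum_{i\in C}a_ib_i+2\sum_{i\notin C}a_ib_i+2\iint\nu(X_u\cup Y_v\cup C)\,du\,dv.\tag{6}$$

**Theorem 1.** *If $\Delta$ is a matroid, then any $x,y\in\Sigma_\Delta$ are joined by a geodesic path of the form (2), and*
$$d^2_{\Sigma_\Delta}(x,y)=\|x-y\|_2^2+2\min_{C\subseteq P}G(C).$$

*Proof.* Fix $C$. By Lemma 1, it suffices to show that the minimum energy of a feasible schedule with kept set $C$ exists and equals (6).

Let $E$ be the disjoint union of $S_x\setminus C$ and $S_y\setminus C$. We call its members $x$-elements and $y$-elements, and write its subsets as pairs $(A,B)$. Call $(A,B)$ independent if $A\cap B=\emptyset$ and $C\cup A\cup B\in\Delta$. This defines a matroid on $E$. It arises from $\Delta$ by restricting to $S_x\cup S_y$, contracting $C$, and replacing each remaining shared index by two parallel copies. Its rank function is $\operatorname{rk}(A\cup B\cup C)-|C|$, so its nullity is
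$$\nu'(A,B)=|A\cap B|+\nu(A\cup B\cup C).$$

At time $\tau$, give the $x$-element $i$ weight $a_i^2/\tau^2$ and the $y$-element $j$ weight $b_j^2/(1-\tau)^2$. Let $E_{\tau,\lambda}$ be the set of elements of weight greater than $\lambda$. For a feasible schedule, $w(\tau)$ is the total weight outside the independent set $(A_\tau,B_\tau)$. Hence
$$w(\tau)=\int_0^\infty\bigl|E_{\tau,\lambda}\setminus(A_\tau,B_\tau)\bigr|\,d\lambda\ \ge\int_0^\infty\nu'(E_{\tau,\lambda})\,d\lambda.\tag{7}$$
Substitute $u=\tau\sqrt\lambda$ and $v=(1-\tau)\sqrt\lambda$. This maps $(0,1)\times(0,\infty)$ bijectively onto $(0,\infty)^2$, with $d\tau\,d\lambda=2\,du\,dv$ and $E_{\tau,\lambda}=(X_u\setminus C,\,Y_v\setminus C)$. Since $\iint|(X_u\cap Y_v)\setminus C|\,du\,dv=\sum_{i\notin C}a_ib_i$, we obtain
$$\int_0^1w(\tau)\,d\tau\ge2\sum_{i\notin C}a_ib_i+2\iint\nu(X_u\cup Y_v\cup C)\,du\,dv.$$
By (3), the energy is at least (6).

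To attain this bound, exclude the finitely many times at which an $x$-element and a $y$-element have equal weight. At every other time, list $E$ by decreasing weight, breaking ties by index. Select each element that is not spanned by its predecessors. The selected set is independent and contains a basis of every initial segment of the list, so it gives equality in (7).

As $\tau$ increases, the order within each type of element stays fixed, and $y$-elements can only move ahead of $x$-elements. The set of predecessors of an $x$-element therefore grows. Once rejected, that element is never selected again. For small $\tau$ all $x$-elements come first, and they are all selected because $S_x\in\Delta$. Thus the $x$-element $i$ is selected exactly before some time $t_i\in(0,1]$. Symmetrically, the $y$-element $j$ is selected exactly after some time $r_j\in[0,1)$.

These times define a schedule that satisfies the feasibility conditions at all nonexcluded times. At an excluded time, $A_\tau$ and $B_\tau$ are contained in the corresponding sets at nearby times, because they are defined by strict inequalities. The schedule is therefore feasible, and its energy is (6). □

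When $P$ is empty there is nothing to minimize.

**Corollary 1.** *If $\Delta$ is a matroid and $x_iy_i\le0$ for all $i$, in particular if the supports are disjoint, then*
$$d^2_{\Sigma_\Delta}(x,y)=\|x-y\|_2^2+2\int_0^\infty\!\!\int_0^\infty\nu(X_u\cup Y_v)\,du\,dv.$$
*The integral is a sum over at most $|S_x||S_y|$ rectangles on which the integrand is constant.*

### 2.4 The sparse geodesic distance

In general Theorem 1 leaves $2^{|P|}$ kept sets to compare. For $\Sigma_K$ we can replace this search by an assignment problem. Fix any sets $I\supseteq S_x$ and $J\supseteq S_y$ of size $K$, and let $m=|I\setminus J|=|J\setminus I|$.

**Definition 2.** A *matching* is a set $\mathcal M\subseteq I\times J$ in which each $i\in I$ occurs exactly once as a first entry and each $j\in J$ exactly once as a second entry. Its *excess* is $g(\mathcal M)=\sum_{(i,j)\in\mathcal M}g(i,j)$, where
$$g(i,j)=\begin{cases}0,&i=j,\\ b_j(a_i-a_j)_++2(x_jy_j)_+,&i\ne j.\end{cases}\tag{8}$$

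We will show that the least excess equals $\min_CG(C)$. Say that an index $k$ *covers* $(u,v)$ if $a_k\le u$ and $b_k\le v$. Let $n_C(u,v)$ be the number of indices in $(I\cup J)\setminus C$ that cover $(u,v)$. Since $|I\cup J|=K+m$,
$$\nu(X_u\cup Y_v\cup C)=\bigl(m-n_C(u,v)\bigr)_+.\tag{9}$$

We first pass from a matching to a kept set. Draw an arrow $j\to i$ for each $(i,j)\in\mathcal M$. The arrows split $I\cup J$ into cycles, possibly of length one, and $m$ disjoint *chains* leading from $J\setminus I$ to $I\setminus J$. Let $C(\mathcal M)$ consist of the indices of $P$ that lie on no chain.

**Lemma 2.** *Every matching satisfies $G(C(\mathcal M))\le g(\mathcal M)$.*

*Proof.* Write $C=C(\mathcal M)$ and consider a chain $k_0\to\dots\to k_\ell$. It has $a_{k_0}=0$ and $b_{k_\ell}=0$. Suppose that none of its indices covers a point $(u,v)\in(0,\infty)^2$. Then $a_{k_\ell}>u$, so $a_{k_h}\le u<a_{k_{h+1}}$ for some $h$. As $k_h$ does not cover the point, $v<b_{k_h}$. The points not covered by this chain therefore have area at most
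$$\sum_{h<\ell}b_{k_h}(a_{k_{h+1}}-a_{k_h})_+.$$
The chains are disjoint and avoid $C$, so (9) is at most the number of chains that fail to cover $(u,v)$. Hence the integral in (5) is at most the sum of the terms $b_j(a_i-a_j)_+$ over all arrows on chains. Each $j\in P\setminus C$ is the tail of one such arrow, whose excess also contains the term $2a_jb_j$. All remaining terms of $g(\mathcal M)$ are nonnegative. □

For the opposite direction we use an extension of the sorting rule for disjoint supports.

**Definition 3.** The *sweep* for $C\subseteq P$ maintains a pool of $m$ indices, initially $J\setminus I$. It visits the indices $i\in I\setminus C$ in nondecreasing order of $a_i$. At each visit it adds $i$ to the pool, removes an index $j\in J$ whose $b_j$ is largest in the pool, and records the *sweep pair* $(i,j)$. Let $\mathcal M_C$ consist of the sweep pairs and the pairs $(i,i)$ for $i\in C$.

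The removal is always possible, since at most $m$ of the $m+1$ indices present lie outside $J$, and these have $b_j=0$. The sweep removes $K-|C|$ distinct members of $J\setminus C$, so $\mathcal M_C$ is a matching.

**Lemma 3.** *For every $C\subseteq P$ we have $g(\mathcal M_C)\le G(C)$. Moreover, the schedule with kept set $C$ and*
$$t_i=r_j=\frac{a_i}{a_i+b_j}\qquad\text{for each sweep pair }(i,j)\tag{10}$$
*is feasible and has energy $\|x-y\|_2^2+2G(C)$. Here $t_i$ is assigned only if $a_i>0$, and $r_j$ only if $b_j>0$.*

*Proof.* Every sweep pair satisfies
$$a_j\le a_i\qquad\text{and}\qquad b_j\ge b_i.\tag{11}$$
Consider the pool after all visits with $a_i\le u$. By induction on the visits, it holds the $m$ smallest values $b_k$ among the indices $k\in(I\cup J)\setminus C$ with $a_k\le u$. Thus (9) is the number of pool members with $b_k>v$, and its integral over $v$ is the sum of $b_k$ over the pool. For a sweep pair $(i,j)$, the index $j$ is in this pool exactly when $a_j\le u<a_i$. Indices outside $J$ contribute nothing. Consequently
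$$\iint\nu(X_u\cup Y_v\cup C)\,du\,dv=\sum_{\text{sweep pairs}}b_j(a_i-a_j).\tag{12}$$
Comparing (5) with (8) now gives $g(\mathcal M_C)\le G(C)$.

Under (10), each sweep pair contributes at most one index to $A_\tau\cup B_\tau$, so at most $K$ indices are active. If $i\in(S_x\cap S_y)\setminus C$ occurs in the sweep pairs $(i,j)$ and $(k,i)$, then (11) yields
$$t_i=\frac{a_i}{a_i+b_j}\le\frac{a_i}{a_i+b_i}\le\frac{a_k}{a_k+b_i}=r_i.$$
Hence $A_\tau\cap B_\tau=\emptyset$, and the schedule is feasible. Its energy is
$$\sum_{i\in C}(a_i-b_i)^2+\sum_{\text{sweep pairs}}(a_i+b_j)^2.$$
Expanding the squares and applying (12) gives (6). □

We can now state our main result.

**Theorem 2.** *For all $x,y\in\Sigma_K$,*
$$d^2_{\Sigma_K}(x,y)=\|x\|_2^2+\|y\|_2^2+2\min_{\mathcal M}\sum_{(i,j)\in\mathcal M}c(i,j),\tag{13}$$
*where*
$$c(i,j)=\begin{cases}-x_iy_i,&i=j,\\ |y_j|\max(|x_i|,|x_j|),&i\ne j.\end{cases}$$
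*If $\mathcal M$ attains the minimum, then the sweep for $C(\mathcal M)$ generates a geodesic path through (10) and (2).*

*Proof.* Lemmas 2 and 3 give $\min_{\mathcal M}g(\mathcal M)=\min_CG(C)$. By Theorem 1, the squared distance is therefore $\|x-y\|_2^2+2\min_{\mathcal M}g(\mathcal M)$. This equals (13), because $g(i,j)=c(i,j)+x_jy_j$. If $\mathcal M$ is optimal, then $C(\mathcal M)$ minimizes $G$ by Lemma 2. The last assertion follows from Lemmas 3 and 1. □

**Corollary 2.** *If $x_iy_i\le0$ for all $i$, then*
$$d^2_{\Sigma_K}(x,y)=\sum_{(i,j)\in\mathcal M_\emptyset}(|x_i|+|y_j|)^2,$$
*and this can be evaluated in $O(K\log K)$ operations.*

*Proof.* The only kept set is $\emptyset$, so Theorem 1 and Lemma 3 give the formula. The sweep requires one sort and a heap. □

For disjoint supports of size $K$, the sweep pairs increasing $|x_i|$ with decreasing $|y_j|$. This case is Theorem 3 of Davenport and Baraniuk (2009).

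### 2.5 Computing the distance

The Hungarian method evaluates (13) for real inputs in $O(K^3)$ arithmetic operations. For integer inputs we can avoid even writing down the $K^2$ costs. We improve dual prices in rounds, as in scaling algorithms (Gabow and Tarjan 1989), and obtain each improvement from a sparse approximating network. The boosting of dual solutions from sparse approximations is known for undirected transshipment; see Zuzic (2023).

We use two published results. Consider a network with $n$ arcs whose costs, capacities, and demands are integers of absolute value at most $W$.

- An exact minimum-cost flow can be found in time $n^{1+o(1)}\log^2W$ (van den Brand et al. 2023, Theorem 1.1). It can be taken integral by near-linear-time flow rounding (Kang and Payor 2015).
- If there is no negative cycle, single-source distances can be found by a Las Vegas algorithm in expected time $O(n\log^8n\log W)$ (Bernstein, Nanongkai, and Wulff-Nilsen 2022, Theorem 1.1).

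Suppose that the entries of $x$ and $y$ are integers of magnitude at most $U$, where $K,U\ge2$. Let $W$ be the least power of two with $W\ge3KU^2$, so that every matching has excess at most $W$. Call integer prices $(p_i)_{i\in I}$ and $(q_j)_{j\in J}$ *valid* if
$$\bar g(i,j):=g(i,j)-p_i-q_j\ge0\qquad\text{for all }i\in I,\ j\in J.$$

**Lemma 4.** *Given valid prices, we can construct in $K\log^{O(1)}W$ operations an acyclic network with a source for each $j\in J$, a sink for each $i\in I$, and $O(K\log^2K\log W)$ arcs with integer costs in $[0,W]$. The distance $\delta(i,j)$ from source $j$ to sink $i$ satisfies*
$$\tfrac12\min(\bar g(i,j),W)\le\delta(i,j)\le\bar g(i,j).\tag{14}$$

*Proof.* Put $f_j(\alpha)=b_j(\alpha-a_j)_++2(x_jy_j)_+-q_j$. Then $f_j(a_i)-p_i\ge\bar g(i,j)$, with equality when $i\ne j$.

Sort $I$ by $a_i$ and build a balanced binary tree on the sorted list. Call the set of leaves below a node a *block*. Every interval of the list is a disjoint union of $O(\log K)$ blocks. Since $f_j$ has two affine pieces, we can partition $I$ into $O(\log K)$ blocks on each of which $f_j$ is affine. Assign $j$ to these blocks.

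Consider a block $Q$ with at least one assigned index, and let $h$ be the minimum of the assigned functions $f_j$. It is concave on the interval spanned by $\{a_i:i\in Q\}$. Add to the network a separate copy of the subtree for $Q$, with arcs of cost zero directed towards the leaves. Connect the copy of leaf $i$ to sink $i$ at cost $\min(h(a_i)-p_i,W)$. This cost is nonnegative because the prices are valid.

For an assigned $j$, the function $e=f_j-h$ is nonnegative and convex on the same interval. Hence $\{i\in Q:e(a_i)<\theta\}$ is an interval of the list for each $\theta\in\{1,2,4,\dots,W\}$. Connect source $j$, at cost $\lfloor\theta/2\rfloor$, to the $O(\log K)$ nodes of the copy that represent this interval. Also connect it to the root of the copy at cost $W$. As $e(a_i)$ is an integer, the distance from $j$ to the copy of leaf $i$ lies between $\frac12\min(e(a_i),W)$ and $e(a_i)$.

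Since $e(a_i)+(h(a_i)-p_i)=f_j(a_i)-p_i$, the distance from source $j$ to sink $i$ lies between $\frac12\min(f_j(a_i)-p_i,W)$ and $f_j(a_i)-p_i$. Finally, for $j\in I\cap J$, add an arc of cost $\min(\bar g(j,j),W)$ from source $j$ to sink $j$. This gives (14) for all pairs.

The copies have total size $O(K\log K)$, and there are $O(K\log K)$ assignments, so the number of arcs is as claimed. Each $h$ is a lower envelope of lines and can be computed by sorting. Each interval can be found by binary search on the convex function $e$ over the distinct values of $a_i$. □

**Theorem 3.** *Let $x,y\in\Sigma_K$ have integer entries of magnitude at most $U$, given as lists of nonzeros. A Las Vegas algorithm computes $d^2_{\Sigma_K}(x,y)$ exactly, together with the schedule of a geodesic path, in expected time $K^{1+o(1)}\log^{O(1)}U$.*

*Proof.* Start with zero prices, and let $\Gamma=\min_{\mathcal M}\bar g(\mathcal M)$. Initially $\Gamma\le W$. In each round, build the network of Lemma 4 and give every arc capacity $K+1$. Find an integral minimum-cost flow with unit supply at each source and unit demand at each sink. The network is acyclic, so no arc is saturated. The cost of the flow is $\Gamma'=\min_{\mathcal M}\delta(\mathcal M)$. From (14) and $\Gamma\le W$ we get $\Gamma/2\le\Gamma'\le\Gamma$.

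The residual network has no negative cycle. Let $\pi$ be the distance in it from a new vertex joined to all others at cost zero. On each original arc, $\pi(\text{head})-\pi(\text{tail})$ is at most the cost, with equality if the arc carries flow. Therefore
$$\pi(\text{sink }i)-\pi(\text{source }j)\le\bar g(i,j),\qquad\sum_i\pi(\text{sink }i)-\sum_j\pi(\text{source }j)=\Gamma'.$$
Add $\pi(\text{sink }i)$ to $p_i$ and subtract $\pi(\text{source }j)$ from $q_j$. The prices remain valid, and $\Gamma$ becomes $\Gamma-\Gamma'\le\Gamma/2$.

Since $\Gamma$ is an integer, after $O(\log W)$ rounds we find a flow of cost zero. Decomposing it into paths gives a matching with $\bar g(\mathcal M)=0$, by (14). This matching minimizes $g$, and Theorem 2 supplies the distance and the schedule. In each round $|\pi|$ is at most $W$ times the number of vertices, so all prices have $O(\log W)$ bits. The running time follows from Lemma 4 and the two cited results. □

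## 3. Structured Sparse Geodesic Paths

### 3.1 Tree models

Suppose now that the indices are the nodes of a rooted tree. The *closure* of a set of nodes consists of those nodes and all their ancestors. In the *tree model*, a set is allowed if its closure has at most $K$ nodes. Thus $\Sigma_\Delta$ is the union of the coordinate subspaces of rooted subtrees of size at most $K$. This model need not be a matroid.

We begin by showing that in any model a few fixed switching times suffice for a good approximation.

**Lemma 5.** *Let $n\ge1$, $\theta=\pi/(2n+2)$, and $\tau_k=\sin^2(k\theta)$ for $1\le k\le n$. In any model, a feasible schedule of energy $\mathcal E$ can be replaced by a feasible schedule of energy at most $\mathcal E/\cos^2\theta$ whose times all lie in $\{\tau_1,\dots,\tau_n\}$.*

*Proof.* Applying a nondecreasing map $\psi:[0,1]\to(0,1)$ to all times preserves feasibility. Indeed, let $A,B$ be the new sets at some time. Then $r_j<t_i$ for all $i\in A$ and $j\in B$. Hence there is a $\tau\in(0,1)$ with $A\subseteq A_\tau$ and $B\subseteq B_\tau$ in the old schedule.

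By (1), it now suffices to construct a random nondecreasing map $\psi$ into the grid such that
$$\mathbb E\,\frac{t}{\psi(t)}\le\frac1{\cos^2\theta}\qquad\text{and}\qquad\mathbb E\,\frac{1-t}{1-\psi(t)}\le\frac1{\cos^2\theta}\tag{15}$$
for all $t$. Send $t\le\tau_1$ to $\tau_1$ and $t\ge\tau_n$ to $\tau_n$. For these $t$, (15) holds because $1-\tau_1=\tau_n=\cos^2\theta$.

Draw a single uniform variable $\xi\in(0,1)$. For $t=(1-\mu)\sigma+\mu\sigma'$ between consecutive grid points $\sigma<\sigma'$, put
$$Z=(1-\mu)\sigma(1-\sigma)+\mu\sigma'(1-\sigma').$$
Set $\psi(t)=\sigma'$ if $\xi<\mu\sigma'(1-\sigma')/Z$, and $\psi(t)=\sigma$ otherwise. The threshold increases from $0$ to $1$ with $\mu$, so $\psi$ is nondecreasing. Both expectations in (15) equal $t(1-t)/Z$.

We also have $Z=t(1-\sigma)(1-\sigma')+(1-t)\sigma\sigma'$, since both sides are affine in $t$ and agree at $\sigma$ and $\sigma'$. By Cauchy–Schwarz,
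$$\frac{Z}{t(1-t)}=\frac{(1-\sigma)(1-\sigma')}{1-t}+\frac{\sigma\sigma'}{t}\ge\left(\sqrt{(1-\sigma)(1-\sigma')}+\sqrt{\sigma\sigma'}\right)^2=\cos^2\theta.$$
This proves (15). □

On such a grid we can run a vector-valued version of the dynamic program for tree projection (Cartis and Thompson 2013).

**Theorem 4.** *For the tree model on any rooted tree and any $\varepsilon\in(0,1)$, a path in $\Sigma_\Delta$ from $x$ to $y$ of length at most $(1+\varepsilon)d_{\Sigma_\Delta}(x,y)$ can be found in $N(K+1)^{O(1/\sqrt\varepsilon)}$ arithmetic operations.*

*Proof.* Choose $n=O(1/\sqrt\varepsilon)$ so that $1/\cos\theta\le1+\varepsilon/3$. The grid divides $(0,1)$ into $n+1$ open slots. The active set is constant on each slot, and it suffices to check feasibility there. Each node has at most $n^2+1$ options: it is kept, if it lies in $P$, or it receives grid times, with $t_i\le r_i$ when both are defined. An option determines the node's energy and the slots in which it is active.

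For a node $i$ and a vector $\mathbf k\in\{0,\dots,K\}^{n+1}$, let $F_i(\mathbf k)$ be the least energy of a choice of options in the subtree at $i$ for which the closure of the active set has exactly $k_l$ nodes in that subtree during slot $l$. To compute $F_i$, merge the tables of the children one at a time, adding vectors and energies and retaining minima. Then try each option for $i$, adding one to coordinate $l$ if $i$ is active in slot $l$ or that coordinate is already positive. Discard vectors with an entry above $K$.

The least entry at the root is the minimum energy of a feasible grid schedule, and backtracking finds that schedule. Each merge examines $(K+1)^{2n+2}$ pairs, which gives the operation count. Lemmas 1 and 5 give the length bound. The remaining slack in $\varepsilon$ allows the grid points to be replaced by rational approximations. □

The dependence on $1/\varepsilon$ cannot be made polynomial unless P = NP. Our reduction is of a type familiar from scheduling with nonlinear costs (Höhn and Jacobs 2015).

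**Theorem 5.** *For the tree model on a complete binary tree, deciding whether $d^2_{\Sigma_\Delta}(x,y)\le D$ for a given integer $D$ is NP-hard. This holds even when $S_x\cap S_y=\emptyset$ and all numerators and denominators are bounded by a polynomial in $N$. Unless P = NP, the distance cannot be approximated within a factor $1+\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* An instance of 3-Partition consists of integers $\beta$ and $s_1,\dots,s_{3n}$ with $\beta/4<s_h<\beta/2$ and $\sum_hs_h=n\beta$. In particular $\beta\ge3$. It is NP-hard to decide whether the $s_h$ can be split into $n$ groups of sum $\beta$, even when $\beta$ is polynomially bounded in $n$ (Garey and Johnson 1979).

Let $T_0$ consist of just enough top levels of the tree that at least $3n+1$ subtrees hang below it. Make the tree just deep enough that each of these has at least $n\beta$ nodes, so that $N=O(n^2\beta)$. In separate subtrees, take initial segments $T_1,\dots,T_{3n}$ and $S_y$ of the breadth-first order, of sizes $s_1,\dots,s_{3n}$ and $n\beta$. Define the nonzero entries as follows.

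- On $T_0$, let $x=2$.
- At the top node of $T_h$, let $x=1/(4s_h-3)$. On the rest of $T_h$, let $x=(4s_h-1)/(4s_h-3)$.
- On $S_y$, in breadth-first order, let $y$ take the values $n,n-1,\dots,1$, each repeated $\beta$ times.

The identity $1+(s-1)(4s-1)^2=s(4s-3)^2$ gives $\sum_{i\in T_h}a_i^2=s_h$ for $h\ge1$. Every node of $S_x$ other than the top nodes of $T_1,\dots,T_{3n}$ has $a_i^2-1\ge1/\beta$. Set
$$K=|S_x|=|T_0|+n\beta,\qquad D=\|x\|_2^2+\|y\|_2^2+2\|y\|_1.$$
Both signals belong to the model, and their supports are disjoint.

Suppose that a partition exists, with groups numbered $1,\dots,n$. Give the time $1/(1+k)$ to all nodes of the sets $T_h$ in group $k$ and to all nodes with $b_j=k$. Set $t_i=1$ on $T_0$. The active set is always closed and has at most $K$ nodes. The energy is $4|T_0|+\beta\sum_{k=1}^n(1+k)^2=D$, so $d^2_{\Sigma_\Delta}(x,y)\le D$.

Now consider any feasible schedule. Let $\Omega_\tau$ be the closure of its active set, and put $O_\tau=S_x\setminus\Omega_\tau$ and $V_\tau=S_y\cap\Omega_\tau$. Since $|\Omega_\tau|\le|S_x|$, we have $|O_\tau|\ge|V_\tau|$. By (4),
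$$w(\tau)\ge\sum_{i\in O_\tau}\frac{a_i^2-1}{\tau^2}+\frac{|O_\tau|-|V_\tau|}{\tau^2}+\left[\frac{|V_\tau|}{\tau^2}+\sum_{j\in S_y\setminus V_\tau}\frac{b_j^2}{(1-\tau)^2}\right].\tag{16}$$
If $O_\tau$ contains the top node of $T_h$, it contains all of $T_h$. Hence the first term is nonnegative, and it is at least $1/\beta$ unless $O_\tau$ is a union of sets $T_h$ with $h\ge1$. The second term is nonnegative, and it is at least $1$ unless $|O_\tau|=|V_\tau|$. The bracket is at least
$$w_0(\tau)=\sum_{j\in S_y}\min\left(\frac1{\tau^2},\frac{b_j^2}{(1-\tau)^2}\right),$$
whose integral over $(0,1)$ is $2\|y\|_1$. Thus $w\ge w_0$, and (3) gives $\mathcal E=D+\int_0^1(w-w_0)$.

For $k=0,\dots,n$, let *window $k$* be the set of times with $k+\frac13\le(1-\tau)/\tau\le k+\frac23$. It is an interval of length at least $1/(3(n+2)^2)$. In this window the two arguments of each minimum differ by at least $1/3$. The bracket therefore exceeds $w_0$ by at least $1/3\ge1/\beta$ unless $V_\tau=\{j:b_j>k\}$. It follows that if $w(\tau)-w_0(\tau)<1/\beta$ at a time in window $k$, then $O_\tau$ is a union of sets $T_h$, $h\ge1$, of total size $(n-k)\beta$.

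Once a node of such a set $T_h$ lies in $O_\tau$, it stays there, because it has no descendant in $S_y$. If every window contains a time as above, we obtain nested unions of sizes $0,\beta,\dots,n\beta$, and their differences form a partition. When no partition exists, $w-w_0\ge1/\beta$ must therefore hold throughout some window. By Lemma 1,
$$d^2_{\Sigma_\Delta}(x,y)\ge D+\frac1{3\beta(n+2)^2}.$$
Both $D$ and the reciprocal of this gap are polynomially bounded, which proves both assertions. □

### 3.2 Forest models

Corollary 1 handles disjoint supports in every matroid. We next show that the efficient treatment of overlap in Theorem 2 does not extend that far. In the *forest model*, the indices are the edges of a graph, and a set is allowed if it contains no cycle.

**Theorem 6.** *There is an $\varepsilon>0$ such that approximating the geodesic distance in the forest model within a factor $1+\varepsilon$ is NP-hard, even when the entries of $x$ and $y$ come from a fixed finite set.*

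*Proof.* Let $(V,F)$ be a graph of maximum degree three, and let $\kappa$ be the size of its smallest vertex cover, so that $|F|\le3\kappa$. For some $\eta>0$ it is NP-hard to approximate $\kappa$ within a factor $1+\eta$ (Alimonti and Kann 2000). Color the edges greedily with colors $1,\dots,5$ so that adjacent edges differ, and fix an integer $M\ge4$.

Join a new vertex to every vertex of $V$, and set $x=y=1$ on these new edges. Subdivide each edge of $F$ into two halves. For an edge of color $k$, put $x=1+4M^k$ on one half and $y=1+M^{-k}$ on the other. All remaining entries are zero. Both supports are spanning trees. The set $P$ consists of the new edges, which we identify with $V$.

Where $u<1$ or $v<1$, the set $X_u\cup Y_v$ contains $P$. This region contributes to the integral in (5) an amount $G_0$ that is independent of $C$ and computable in polynomial time. Elsewhere $X_u\cup Y_v$ is disjoint from $P$, and it contains both halves of an edge of color $k$ exactly when $(u-1,v-1)$ lies in
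$$R_k=[0,4M^k)\times[0,M^{-k}).$$
A half whose partner is absent lies on no cycle. At a point belonging only to $R_k$, the nullity is therefore the number of edges of color $k$ with both ends in $C$, since these edges are pairwise nonadjacent. Outside the rectangles the nullity is zero, and it never exceeds $|F|$.

The part of $R_k$ outside the other rectangles has area between $4-8/M\ge2$ and $4$. The points in two or more rectangles have total area at most $16/M$. Writing $e(C)$ for the number of edges of $F$ with both ends in $C$, we obtain
$$2|V\setminus C|+2e(C)\le G(C)-G_0\le2|V\setminus C|+4e(C)+16|F|/M.$$
We always have $|V\setminus C|+e(C)\ge\kappa$, and the complement of a smallest cover has $e(C)=0$. Theorem 1 now gives
$$4\kappa\le d^2_{\Sigma_\Delta}(x,y)-\|x-y\|_2^2-2G_0\le4\kappa\,(1+24/M).$$
By Proposition 1, $d^2_{\Sigma_\Delta}(x,y)\le c_M\kappa$ for a constant $c_M$ depending only on $M$. Choose $M$ large in terms of $\eta$, and then $\varepsilon$ small in terms of $\eta$ and $c_M$. A $(1+\varepsilon)$-approximation of the distance then approximates $\kappa$ within a factor $1+\eta$. □

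## 4. Example

The effect of a shared coefficient is already visible for $N=3$ and $K=2$. Let $x=(1,s,0)$ and $y=(0,\pm s,1)$ with $s>0$. There are two matchings, and Theorem 2 gives the following values.

| Shared signs | Range of $s$ | $d^2_{\Sigma_2}(x,y)$ | Earlier upper bound on $d^2_{\Sigma_2}(x,y)$ |
|---|---|---|---|
| equal | $s\le\sqrt2-1$ | $2(1+s)^2$ | $4$ |
| equal | $s\ge\sqrt2-1$ | $4$ | $4$ |
| opposite | $s\le1$ | $2(1+s)^2$ | $4+4s^2$ |
| opposite | $s\ge1$ | $4+4s^2$ | $4+4s^2$ |

In the first and third rows, a geodesic path is the polygonal line
$$x\ \to\ (1-s,0,0)\ \to\ (0,0,1-s)\ \to\ y.$$
It erases the shared coefficient so that the other two can change at the same time. As $s\to0$, the bound of Davenport and Baraniuk overestimates the distance by a factor tending to $\sqrt2$. This is the worst possible factor, since the square of their bound is at most $2\|x-y\|_2^2$.

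The example also explains the maximum in the cost $c(i,j)$. One might try to charge $(|x_i|+|y_j|)^2$ for every pair with $i\ne j$, as for disjoint supports. With opposite signs and $s=3$, this gives $32$, which is less than $\|x-y\|_2^2=38$. The corresponding motion would require the second coordinate to be positive and negative at once. The true value is $40$.

## 5. Discussion and Extensions

Theorem 2 determines the sparse geodesic distance in an orthonormal basis with no condition on supports, signs, or magnitudes. For structured sparsity, the difficulty has two separate sources. In a matroid the switching times can be found greedily, but the choice of which shared coefficients to keep can be hard. In a tree model the switching times are hard to optimize even when no coefficient is shared.

Several questions remain. The bound in Theorem 3 rests on minimum-cost flow algorithms that are at present mainly of theoretical interest, and we do not know whether an elementary $O(K\log K)$ method exists when $P\ne\emptyset$. It would also be useful to know for which other matroids the minimum in Theorem 1 can be found efficiently, with nested sparsity budgets as a first case. Finally, Lemma 1 uses orthogonality to split the energy among the coordinates, so our results do not cover overcomplete dictionaries.

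## References

Alimonti, P., and Kann, V. 2000. Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.* 237:123–134.

Baraniuk, R.; Cevher, V.; Duarte, M.; and Hegde, C. 2010. Model-based compressive sensing. *IEEE Trans. Inform. Theory* 56(4):1982–2001.

Bernstein, A.; Nanongkai, D.; and Wulff-Nilsen, C. 2022. Negative-weight single-source shortest paths in near-linear time. In *Proc. IEEE FOCS*. arXiv:2203.03456.

Billera, L.; Holmes, S.; and Vogtmann, K. 2001. Geometry of the space of phylogenetic trees. *Adv. Appl. Math.* 27(4):733–767.

Cartis, C., and Thompson, A. 2013. An exact tree projection algorithm for wavelets. *IEEE Signal Processing Letters* 20(11). arXiv:1304.4570.

Davenport, M., and Baraniuk, R. 2009. Sparse geodesic paths. In *Proc. AAAI Fall Symposium on Manifold Learning and Its Applications*.

Edmonds, J. 1971. Matroids and the greedy algorithm. *Math. Programming* 1:127–136.

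Gabow, H., and Tarjan, R. 1989. Faster scaling algorithms for network problems. *SIAM J. Comput.* 18(5):1013–1036.

Garey, M., and Johnson, D. 1979. *Computers and Intractability*. W. H. Freeman.

Hayashi, K. 2021. A polynomial time algorithm to compute geodesics in CAT(0) cubical complexes. *Discrete Comput. Geom.* 65. arXiv:1710.09932.

Hirai, H. 2021. A nonpositive curvature property of modular semilattices. *Geom. Dedicata* 214. arXiv:1905.01449.

Höhn, W., and Jacobs, T. 2015. On the performance of Smith's rule in single-machine scheduling with nonlinear cost. *ACM Trans. Algorithms* 11(4).

Kang, D., and Payor, J. 2015. Flow rounding. arXiv:1507.08139.

Miller, E.; Owen, M.; and Provan, J. S. 2015. Polyhedral computational geometry for averaging metric phylogenetic trees. *Adv. Appl. Math.* 68:51–91.

Owen, M. 2011. Computing geodesic distances in tree space. *SIAM J. Discrete Math.* 25(4):1506–1529.

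Owen, M., and Provan, J. S. 2011. A fast algorithm for computing geodesic distances in tree space. *IEEE/ACM Trans. Comput. Biol. Bioinform.* 8(1):2–13.

Oxley, J. 2011. *Matroid Theory*. Oxford University Press, second edition.

Tenenbaum, J.; de Silva, V.; and Langford, J. 2000. A global geometric framework for nonlinear dimensionality reduction. *Science* 290(5500):2319–2323.

van den Brand, J.; Chen, L.; Kyng, R.; Liu, Y. P.; Peng, R.; Probst Gutenberg, M.; Sachdeva, S.; and Sidford, A. 2023. A deterministic almost-linear time algorithm for minimum-cost flow. In *Proc. IEEE FOCS*. arXiv:2309.16629.

Zuzic, G. 2023. A simple boosting framework for transshipment. In *Proc. European Symposium on Algorithms*. arXiv:2110.11723.
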